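# CONVERGENCE OF CONTRASTIVE DIVERGENCE WITH MEASURABLE KERNELS IN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Contrastive Divergence (CD) algorithm fits an unnormalized model by restarting $m$-step Markov chains from the same $n$ observations at every iteration. Jiang, Wu, Jin and Wong proved that its time average is consistent in exponential families at a rate close to $n^{-1/3}$. Glaser, Huang and Gretton later obtained $\sqrt{\log n/n}$ for CD with reused data. Both rates require the sampler to be Lipschitz in the parameter. This paper treats samplers that are merely measurable in the parameter. If the Monte Carlo noise has an absolutely continuous component, uniformly in the parameter, or if the sufficient statistic is integer-valued and the parameter space is a box, then the time average is within $\mathcal O_p(\alpha_m/\sqrt n+1/n)$ of the Maximum Likelihood Estimate. Here $\alpha_m<1$ is the contraction coefficient of $m$ sampling steps. In the continuous case the time average is also asymptotically normal for almost every true parameter. These conclusions hold even when the uniform law of large numbers fails and the CD estimating equation has inconsistent roots. A counterexample shows that the Lipschitz condition cannot be deleted in all models. The proof uses the Monte Carlo noise to show that the iterates seldom visit parameters at which the sampler overfits the data.

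## 1. Introduction.

### 1.1. *Exponential Family and Maximum Likelihood.*

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$, and consider the densities
$$p_\theta(x)=e^{\theta^T\phi(x)-\Lambda(\theta)},\qquad \theta\in\mathcal D=\{\theta\in\mathbb R^d:\Lambda(\theta)<\infty\}.$$
We assume that $v^T\phi$ is not $\mu$-a.e. constant for any $v\ne0$. In the interior of $\mathcal D$, the statistic $\phi$ then has mean $\nabla\Lambda(\theta)$ and positive definite covariance $\nabla^2\Lambda(\theta)$.

For an i.i.d. sample $X_1,\dots,X_n\sim p_{\theta_\star}$, the Maximum Likelihood Estimate (MLE) $\hat\theta_n$ solves $\nabla\Lambda(\theta)=\frac1n\sum_i\phi(X_i)$. In graphical models, network models and point processes, the left side usually cannot be computed.

### 1.2. *Contrastive Divergence.*

Hinton [1] proposed to replace $\nabla\Lambda(\theta)$ by an average over short Markov chains started at the data. For $\theta$ in a parameter set $\Theta$, let $k_\theta(x,dy)$ be a Markov kernel that leaves $p_\theta$ invariant and is jointly measurable in $(\theta,x)$. At the current value $\theta$, the CD-$m$ algorithm draws $X_i^{(m)}\sim k_\theta^m(X_i,\cdot)$ independently and moves to
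$$\theta^+=\Pi_\Theta\big(\theta+\eta g_{\rm cd}(\theta)\big),\qquad g_{\rm cd}(\theta)=\frac1n\sum_{i=1}^n\big[\phi(X_i)-\phi(X_i^{(m)})\big].\tag{1.1}$$
Here $\eta$ is a fixed learning rate and $\Pi_\Theta$ is the Euclidean projection. A non-random $\theta_0\in\Theta$ gives iterates $\{\theta_t\}_{t\ge0}$ with time average $\bar\theta_t=\frac1t\sum_{s<t}\theta_s$. We write
$$f_\theta(x)=\int\phi(y)\,k_\theta^m(x,dy),$$
and set $f_\theta(x)=0$ where the integral does not exist.

### 1.3. *Earlier Studies on Contrastive Divergence.*

MacKay [4] showed that the fixed points of CD can differ from the MLE. Yuille [5] studied CD as a stochastic approximation, Hyvärinen [6] related it to pseudo-likelihood, and Krivitsky [7] used its estimating equation for network models.

The starting point of this paper is the theorem of Jiang, Wu, Jin and Wong [2], which has six assumptions.

- (A1) $\Theta\subset\mathcal D$ is convex and compact, with $\theta_\star$ in its interior.
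- (A2) $\chi^2(p_{\theta_\star},p_\theta)\le L^2\|\theta-\theta_\star\|^2$ on $\Theta$.
- (A3) Each $k_\theta$ has norm at most $\alpha<1$ on the centered functions in $L^2(p_\theta)$.
- (A4) $\phi(X_1^{(m)})$ is sub-exponential, uniformly in $\theta$.
- (A5) $\sup_x\|f_\theta(x)-f_{\theta'}(x)\|\le C\|\theta-\theta'\|$.
- (A6) The covariance of $\phi$ under $k_\theta^m(x,\cdot)$ is bounded uniformly in $(\theta,x)$.

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\nabla^2\Lambda$ over $\Theta$, let $\lambda_{\rm sum}$ be its largest trace, and put $\beta=\sqrt{\lambda_{\rm sum}}L\alpha^m$. Theorem 2.1 of [2] states that if
$$\eta<2(\lambda_{\min}-\beta)/(\lambda_{\max}+\beta)^2,\tag{1.2}$$
then $\limsup_t\|\bar\theta_t-\theta_\star\|=\mathcal O_p(n^{-\gamma/3})$ for every $\gamma<1$. Decreasing learning rates are treated in [8].

The closest later work is that of Glaser, Huang and Gretton [3], who also take $m$ large. For online CD, which uses each observation once, they prove the rate $n^{-1/2}$ without (A5). With $m$ of order $\log n$, their averaged online estimate has asymptotic risk at most four times the Cramér–Rao bound. When the data are reused, as in (1.1), they obtain $\sqrt{\log n/n}$ under the conditions of [2] and a slightly stronger moment assumption.

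Reuse is the reason for (A5). The iterates depend on the data, so one asks for $\frac1n\sum_if_\theta(X_i)$ to be close to its mean at all $\theta$ simultaneously. However, (A5) generally fails as soon as the type of sampler, or its step size, is switched according to $\theta$. For measurable kernels the simultaneous approximation itself can be false (Section 4.2). Our contribution is an analysis of (1.1) that does without it.

Several ingredients are borrowed. The view of $\{\theta_t\}$ as a Markov chain with a drift condition, given the data, is from [2]. Identity (3.4) is a form of the exchange fluctuation theorem of Jarzynski and Wójcik [9], which Salazar [10] applied to Boltzmann machines. Comparing the law of a data-dependent output with a data-free measure is a standard device in adaptive data analysis [11] and localized PAC-Bayesian theory [12]. The Fourier bounds follow Esseen [13], and the linearization of a time average follows Polyak and Juditsky [14].

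### 1.4. *Organization of Paper.*

Section 2 gives the assumptions and the main theorem, and Section 3 proves it. Section 4 checks the assumptions for several samplers and gives two counterexamples. Section 5 discusses the scope of the results.

## 2. Main Result.

We write $\mathbb E_\theta$ for expectation when $X\sim p_\theta$, and omit the subscript when $\theta=\theta_\star$. A *box* is a product of compact intervals.

**(B1)** $\Theta$ is a convex compact subset of the interior of $\mathcal D$, and $\theta_\star$ lies in the interior $\Theta^\circ$.

For regular families, where $\mathcal D$ is open, this is (A1).

**(B2)** There is $\alpha_m\in[0,1)$ such that $\operatorname{Cov}_\theta f_\theta(X)\preceq\alpha_m^2\,\nabla^2\Lambda(\theta)$ for all $\theta\in\Theta$.

Assumption (A3) gives (B2) with $\alpha_m=\alpha^m$. Like the restricted spectral gap in [3], (B2) involves only the sufficient statistic. Let $Y\sim k_\theta^m(X,\cdot)$. By the law of total variance, (B2) is equivalent to
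$$\inf_{\theta\in\Theta,\ \|v\|=1}\mathbb E_\theta\operatorname{Var}\big(v^T\phi(Y)\mid X\big)>0.\tag{2.1}$$

DEFINITION 2.1 (spread-out law). *A law on $\mathbb R^d$ is $\epsilon$-smooth if it has a density bounded by $1/\epsilon$ and is supported in some ball of radius $1/\epsilon$. A law is $\epsilon$-spread-out if it dominates $\epsilon$ times an $\epsilon$-smooth law.*

**(B3)** One of the following holds.

- **(a)** *Continuous case.* There are $j\ge1$, $\epsilon>0$ and a set $A\subset\mathcal X^j$ of positive measure with this property: for all $\theta\in\Theta$ and $(x_1,\dots,x_j)\in A$, the sum $\sum_{i\le j}\phi(Y_i)$ with independent $Y_i\sim k_\theta^m(x_i,\cdot)$ is $\epsilon$-spread-out. If $\Theta$ is not a box, we also require $\sup_\theta\int\|\phi(y)\|k_\theta^m(x,dy)\le M(x)$ for some $M$ with $\mathbb EM(X)<\infty$.
- **(b)** *Lattice case.* $\phi$ takes values in $\mathbb Z^d$ and $\Theta$ is a box.

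Neither case compares the kernels at two different parameters, and (B3b) does not involve the kernels at all.

Moreover, (B3a) implies (B2), so the continuous case needs no mixing assumption. Indeed, an $\epsilon$-spread-out law has variance at least some $c(\epsilon,d)>0$ in every direction. The expectation in (2.1) is therefore at least $c(\epsilon,d)\,p_\theta^{\otimes j}(A)/j$, which is positive and continuous on $\Theta$.

The admissible learning rates are defined through the mean gradient:
$$h(\theta)=\mathbb E[\phi(X)-f_\theta(X)],\qquad \eta_m=\inf_{\theta\in\Theta\setminus\{\theta_\star\}}\frac{2(\theta_\star-\theta)^Th(\theta)}{\|h(\theta)\|^2}.$$
Lemma 3.2 shows that $\eta_m>0$, and that $\eta<\eta_m$ under the conditions of [2]. It also shows that $\eta_m\ge1/\sigma^2$, whatever $m$ and the kernels are, if
$$\mathbb Ee^{s^T(\phi(X)-\nabla\Lambda(\theta_\star))}\le e^{\sigma^2\|s\|^2/2}\quad\text{for all }s\in\mathbb R^d.\tag{2.2}$$

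**THEOREM 2.1.** *Assume (B1), (B2) and (B3). Let $m\ge1$ and $0<\eta<\eta_m$.*

*(i) The algorithm (1.1) satisfies*
$$\limsup_{t\to\infty}\|\bar\theta_t-\hat\theta_n\|=\mathcal O_p\Big(\frac{\alpha_m}{\sqrt n}+\frac1n\Big),\tag{2.3}$$
*and hence*
$$\limsup_{t\to\infty}\|\bar\theta_t-\theta_\star\|=\mathcal O_p(n^{-1/2}).\tag{2.4}$$
*The number $m$ and the kernels may vary with $n$, provided that $\sup_n\alpha_m<1$, $\inf_n\eta_m>\eta$, and, in case (B3a), $j,\epsilon,A,M$ stay fixed.*

*(ii) Fix $m$ and the kernels. Put $D=\phi-f_{\theta_\star}$ and $J=\operatorname{Cov}(D(X),\phi(X))$. Then $J$ is invertible, and*
$$\limsup_{t\to\infty}\Big\|\bar\theta_t-\theta_\star-\frac1n\sum_{i=1}^nJ^{-1}D(X_i)\Big\|=o_p(n^{-1/2})\tag{2.5}$$
*whenever $\theta\mapsto f_\theta\in L^2(p_{\theta_\star})$ is continuous at the single point $\theta_\star$. In case (B3a), (2.5) holds with no continuity assumption for all $\theta_\star$ outside a Lebesgue-null set, which depends only on the model, the kernels and $m$.*

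*(iii) For fixed $m$ and kernels, (2.4) also holds if (B3) is replaced by (A5) and (A6).*

By (2.5), the limit points of $\bar\theta_t$ are asymptotically normal with covariance $J^{-1}\operatorname{Cov}(D)J^{-T}/n$. By (2.3), under (A3) they are asymptotically efficient as soon as $m\to\infty$, however slowly. Part (iii) is the easy case. It is included so that the theorem contains that of [2] for regular families.

The sampler may even be selected by looking at the data.

**COROLLARY 2.2.** *Take a fixed finite list of kernel families, each satisfying the hypotheses of Theorem 2.1(i). At each iteration, choose one of them by any measurable rule based on the data and the past of the algorithm. Then (2.3) and (2.4) hold, with the largest $\alpha_m$ in the list.*

Finally, (B3) cannot be omitted, and the bound $1/\sigma^2$ on the learning rate cannot be raised.

**PROPOSITION 2.3.** *(i) There are a model, kernels and a starting point satisfying (A1)–(A4) and (A6), with $d=1$ and $\alpha=0$, for which almost surely $\theta_t\ge\theta_\star+1/2$ for all $t$. This holds for every $n$, every $m$ and every rational $\eta\in(0,1/2]$.*

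*(ii) For every $m$ and every $\eta>1$, there are a model and kernels satisfying (A1)–(A6), (B3a), and (2.2) with $\sigma=1$, for which $\lim_t\bar\theta_t$ is inconsistent.*

## 3. Proof.

Subsection 3.1 studies one update from a non-random parameter. Subsection 3.2 conditions on the data and dominates the law of the next iterate by a measure that does not depend on them. Subsections 3.3 and 3.4 use this measure to turn bounds at non-random parameters into bounds along the trajectory. Subsection 3.5 concludes.

Throughout,
$$\delta=\theta_\star-\theta,\qquad w(\theta)=1+n\|\delta\|^2,\qquad K=d+2,\qquad\tilde\theta=\theta+\eta g_{\rm cd}(\theta).$$
The positive constants $c,C$ may change from line to line. They depend on $m$ and the kernels only through the bounds listed in Theorem 2.1(i). This gives the uniformity claimed there.

### 3.1. *The Gradient at a Fixed Parameter.*

This subsection uses only (B1) and (B2). For $\theta\in\Theta$, let $Y,Y'$ be conditionally independent draws from $k_\theta^m(X,\cdot)$.

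**LEMMA 3.1.** *For each $k\ge1$, $\mathbb E_{\theta'}\|\phi(Y)\|^k$ is bounded uniformly in $\theta,\theta'\in\Theta$. There is also a constant $b$ such that, for all $\theta\in\Theta$, both $U=\phi(Y)-\phi(Y')$ and $U=\phi(X)-\phi(Y)$ satisfy*
$$\mathbb E\big[UU^T\,\mathbb I(\|U\|\le b)\big]\succeq cI_d.\tag{3.1}$$

PROOF. By (B1), for small $\tau>0$ the quantity
$$\mathbb E_{\theta''}(p_{\theta'}/p_{\theta''})^{1+\tau}=\exp\{\Lambda(\theta'+\tau(\theta'-\theta''))-(1+\tau)\Lambda(\theta')+\tau\Lambda(\theta'')\}$$
is bounded over $\theta',\theta''\in\Theta$. Put $q=1+1/\tau$. Hölder's inequality gives
$$\mathbb E_{\theta'}G\le C(\mathbb E_{\theta''}G^q)^{1/q}\quad\text{for every }G=G(X,Y,Y')\ge0.\tag{3.2}$$
Take $\theta''=\theta$. Under $\mathbb E_\theta$ we have $Y\sim p_\theta$, and each moment of $\phi$ under $p_\theta$ is bounded on $\Theta$. This proves the first claim.

Let $\|v\|=1$ and $S=v^T(\phi(Y)-\phi(Y'))$. By (2.1), (3.2) and the Cauchy–Schwarz inequality,
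$$c\le\mathbb E_\theta S^2\le C(\mathbb E|S|^{2q})^{1/q}\le C\big(\mathbb ES^2\cdot\mathbb E|S|^{4q-2}\big)^{1/(2q)}.$$
Hence $\mathbb ES^2\ge c$. Also
$$\mathbb E\big(v^T(\phi(X)-\phi(Y))\big)^2\ge\mathbb E\operatorname{Var}(v^T\phi(Y)\mid X)=\tfrac12\mathbb ES^2.$$
For either choice of $U$, truncation removes at most $\mathbb E\|U\|^4/b^2\le C/b^2$ from $\mathbb E(v^TU)^2$. A large $b$ gives (3.1). □

**LEMMA 3.2.** *Let $J_\theta=\operatorname{Cov}(\phi(X)-f_\theta(X),\phi(X))$. On $\Theta$,*
$$\|h(\theta)-J_\theta\delta\|\le C\|\delta\|^2,\qquad\|h(\theta)\|\le C\|\delta\|,\qquad\delta^Th(\theta)\ge c\|\delta\|^2.$$
*In particular $\eta_m>0$. For $\eta<\eta_m$ there is $\rho\in(0,1)$ with*
$$\|\theta+\eta h(\theta)-\theta_\star\|\le\rho\|\delta\|.\tag{3.3}$$
*Condition (2.2) implies $\eta_m\ge1/\sigma^2$. Conditions (A2), (A3) and (1.2) imply $\eta<\eta_m$.*

PROOF. Invariance gives $\mathbb E_\theta[\phi-f_\theta]=0$, so
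$$h(\theta)=\mathbb E\big[(1-p_\theta/p_{\theta_\star})(\phi-f_\theta)\big].$$
Near $\theta_\star$ we have $1-p_\theta/p_{\theta_\star}=\delta^T(\phi-\nabla\Lambda(\theta_\star))+\mathcal O(\|\delta\|^2)$ in $L^2(p_{\theta_\star})$. By Lemma 3.1, $\phi-f_\theta$ is bounded in that space. This gives the first two bounds near $\theta_\star$. They extend to $\Theta$ because $h$ and $J_\theta$ are bounded.

Put $W=\delta^T(\phi(X)-\phi(Y))$ and $r=p_{\theta_\star}/p_\theta$, so that $e^{-W}=r(Y)/r(X)$. For any $G\ge0$, invariance gives
$$\mathbb E[e^{-W}G(Y)]=\mathbb E_\theta[r(Y)G(Y)]=\mathbb EG(X).\tag{3.4}$$
Taking $G=1$ yields $\delta^Th(\theta)=\mathbb EW=\mathbb E[W-1+e^{-W}]$. The last integrand is non-negative. It is at least $cW^2$ when $\|\phi(X)-\phi(Y)\|\le b$, since $W$ is then bounded. Now (3.1) gives the third bound. Inequality (3.3) follows from
$$\|\delta-\eta h\|^2\le\|\delta\|^2-2\eta(1-\eta/\eta_m)\,\delta^Th.$$

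Under (2.2), take $G=e^{s^T(\phi-\nabla\Lambda(\theta_\star))}$ in (3.4). Jensen's inequality gives $-\delta^Th-s^Th\le\sigma^2\|s\|^2/2$. The choice $s=-h/\sigma^2$ yields $2\delta^Th\ge\|h\|^2/\sigma^2$.

Under (A2) and (A3), as in [2],
$$\|\mathbb Ef_\theta-\nabla\Lambda(\theta)\|=\big\|\mathbb E_\theta[(r-1)(f_\theta-\nabla\Lambda(\theta))]\big\|\le\beta\|\delta\|.$$
Thus $\delta^Th\ge(\lambda_{\min}-\beta)\|\delta\|^2$ and $\|h\|\le(\lambda_{\max}+\beta)\|\delta\|$. So $\eta_m$ is at least the right side of (1.2). □

Let $\xi(\theta)=g_{\rm cd}(\theta)-h(\theta)$. For non-random $\theta$, under the joint law of the data and the chains, this is an average of $n$ i.i.d. centered vectors. Lemma 3.1 and the Marcinkiewicz–Zygmund inequality give
$$\sup_{\theta\in\Theta}\mathbb E\|\xi(\theta)\|^k\le C_kn^{-k/2},\qquad k\ge2.\tag{3.5}$$
The supremum here is outside the expectation, and in general it cannot be moved inside.

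### 3.2. *Smoothing by the Monte Carlo Noise.*

Given the data, $\{\theta_t\}$ is a homogeneous Markov chain. Write $\mathbb E^{\mathbf x}_\theta$ for expectation given the data and the current state $\theta$, and put $PF(\theta)=\mathbb E_\theta^{\mathbf x}F(\theta^+)$.

**LEMMA 3.3.** *A sum of $N\ge2$ independent $\epsilon$-smooth vectors has a density bounded by $CN^{-d/2}$. Any $l$ of its coordinates have a joint density bounded by $CN^{-l/2}$.*

PROOF. Let $\psi$ be the characteristic function of one summand, and let $U$ be the difference of two independent copies of it. For $u\ne0$, the variable $S=u^TU/\|u\|$ lies in $[-2/\epsilon,2/\epsilon]$ and has a density bounded by $C$. For $0<a<1$, the set
$$\big\{|s|\le2/\epsilon:\ \operatorname{dist}(\|u\|s,2\pi\mathbb Z)\le a\min(\|u\|,1)\big\}$$
has length at most $Ca$. Fix $a$ so small that $S$ falls in this set with probability at most $1/2$. Then
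$$1-|\psi(u)|^2=\mathbb E[1-\cos(\|u\|S)]\ge c\min(\|u\|^2,1).$$
Plancherel's theorem gives $\int|\psi|^2\le C$. Hence the characteristic functions $\psi_1,\dots,\psi_N$ of the summands satisfy
$$\int\prod_{i=1}^N|\psi_i|\le\int_{\|u\|\le1}e^{-cN\|u\|^2}du+e^{-c(N-2)}\int|\psi_1\psi_2|\le CN^{-d/2}.$$
Fourier inversion proves the first claim. Coordinate projections of an $\epsilon$-smooth law are $\epsilon'$-smooth for some $\epsilon'(\epsilon,d)>0$, so the second claim follows from the first. □

**LEMMA 3.4.** *There are non-random sets $G_n\subset\Theta$ that contain all iterates, and non-random measures $\nu_n$ on $\Theta$ with*
$$\nu_n(\Theta)\le Cn^C,\qquad\int_{\Theta^\circ}w^{-d}\,d\nu_n\le C,\tag{3.6}$$
*for which the following holds. On a data event $E_n$ with $\mathbb P(E_n)\to1$,*
$$PF(\theta)\le\int F\,d\nu_n+n^{-K}\sup F\tag{3.7}$$
*for all $\theta\in G_n$ and all bounded measurable $F\ge0$. In case (B3a), $\nu_n$ has a Lebesgue density bounded by $Cn^{d/2}$ on $\Theta^\circ$.*

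PROOF. We may assume that $n$ is large. Note that $\theta^+\in\Theta^\circ$ implies $\theta^+=\tilde\theta$.

*Continuous case.* Take $G_n=\Theta$. Split the sample into disjoint blocks of size $j$, and let $E_n$ be the event that at least $cn$ blocks lie in $A$. For small $c$ its probability tends to one.

Fix data in $E_n$ and any $\theta$. For each block in $A$, the sum of $\phi(X_i^{(m)})$ over the block can be generated by tossing a coin with success probability $\epsilon$, and drawing from an $\epsilon$-smooth law upon success. Except with probability $e^{-cn}$, the number of successes is at least a fixed multiple of $n$.

Condition on such an outcome of the coins. By Lemma 3.3, $\sum_i\phi(X_i^{(m)})$ has a density bounded by $Cn^{-d/2}$, since adding the other independent terms cannot increase the bound. After scaling by $\eta/n$, the vector $\tilde\theta$ has a density bounded by $Cn^{d/2}$. Likewise, any $l$ of its coordinates have a density bounded by $Cn^{l/2}$.

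If $\Theta$ is a box, the projection clips each coordinate separately. Let $\nu_n$ be $Cn^{l/2}$ times Lebesgue measure on each relatively open $l$-dimensional face, for $0\le l\le d$. Then (3.7) holds.

If $\Theta$ is not a box, add to $E_n$ the requirement $\frac1n\sum_i(\|\phi(X_i)\|+M(X_i))\le C$. Markov's inequality then bounds the conditional probability of $\|\tilde\theta\|>n^{K+1}$ by $Cn^{-K-1}$. Let $\nu_n$ be the image under $\Pi_\Theta$ of $Cn^{d/2}$ times Lebesgue measure on the ball $\{\|u\|\le n^{K+1}\}$. Again (3.7) holds.

In both situations (3.6) follows from $\int_{\mathbb R^d}(1+\|u\|^2)^{-d}du<\infty$.

*Lattice case.* Each coordinate of an iterate differs by a multiple of $\eta/n$ from one of three numbers: its initial value or one of the two endpoints of its interval. Let $G_n$ be the set of points of $\Theta$ with this property. It lies in $3^d$ translates of $(\eta/n)\mathbb Z^d$, so $|G_n|\le Cn^d$.

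With $U=\phi(Y)-\phi(Y')$, put $B_\theta(x)=\mathbb E[UU^T\mathbb I(\|U\|\le b)\mid X=x]$. These matrices are bounded. By (3.1), Hoeffding's inequality for each entry, and a union bound, the event
$$E_n=\Big\{\sum_{i=1}^nB_\theta(X_i)\succeq cnI_d\ \text{ for all }\theta\in G_n\Big\}$$
has probability at least $1-Cn^de^{-cn}$ for small $c$.

Fix data in $E_n$ and $\theta\in G_n$. Let $\psi_i$ be the conditional characteristic function of $\phi(X_i^{(m)})$. Since $1-\cos s\ge s^2/3$ for $|s|\le1$, for $\|u\|\le1/b$ we have
$$|\psi_i(u)|^2\le1-\tfrac13u^TB_\theta(X_i)u,\qquad\text{hence}\qquad\prod_i|\psi_i(u)|\le e^{-cn\|u\|^2}.$$
Esseen's inequality [13] bounds each atom of a law with characteristic function $\psi$ by $C_db^d\int_{\|u\|\le1/b}|\psi(u)|\,du$. Every atom of $\tilde\theta$ therefore has mass at most $Cn^{-d/2}$.

Let $\nu_n$ give mass $Cn^{-d/2}$ to each point of $G_n\cap\Theta^\circ$ and mass one to each point of $G_n\cap\partial\Theta$. Then (3.7) holds. For $k\ge0$, at most $C2^{kd}n^{d/2}$ points of $G_n$ satisfy $\sqrt n\|\delta\|\le2^k$. The integral in (3.6) is thus at most $C\sum_k2^{kd}4^{-kd}\le C$. □

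### 3.3. *Concentration of the Chain around the True Parameter.*

For a bounded measurable $F$, which may depend on the data, put
$$\langle F\rangle=\limsup_{t\to\infty}\frac1t\sum_{s<t}F(\theta_s).$$
Given the data, $F(\theta_{s+1})-PF(\theta_s)$ are bounded martingale differences. Hence, almost surely,
$$\frac1t\sum_{s<t}\big[PF(\theta_s)-F(\theta_s)\big]\to0.\tag{3.8}$$
In particular $\langle F\rangle=\langle PF\rangle$. On $E_n$, Lemma 3.4 now gives
$$\langle F\rangle\le\int F\,d\nu_n+n^{-K}\sup F\qquad\text{for }F\ge0.\tag{3.9}$$
Since $\nu_n$ is non-random, the expectation of this integral can be computed one parameter at a time, by Fubini's theorem. This step replaces the uniform law of large numbers.

**LEMMA 3.5.** $\langle w^K\rangle=\mathcal O_p(1)$.

PROOF. The projection is non-expansive and $\Theta$ is bounded. So (3.3) gives
$$\|\theta^+-\theta_\star\|\le\rho\|\delta\|+C\min(\|\xi(\theta)\|,1).$$
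Put $V(\theta)=\|\delta\|^{2K}$ and $Z(\theta)=\mathbb E_\theta^{\mathbf x}\big[\min(\|\xi(\theta)\|,1)^{2K}\big]$. Convexity of $s\mapsto s^{2K}$ yields the drift inequality
$$PV\le\rho V+C_1Z.$$
Let $a=\frac{1-\rho}{2C_1}(V+n^{-K})$, and use $Z\le a+(Z-a)_+$. Since $\langle V\rangle=\langle PV\rangle<\infty$ and $Z\le1$, inequality (3.9) shows that on $E_n$
$$\langle V\rangle\le Cn^{-K}+C\langle(Z-a)_+\rangle\le Cn^{-K}+C\int(Z-a)_+\,d\nu_n.$$

For any integer $l\ge2$ we have $(Z-a)_+\le Z^l/a^{l-1}$ and $a\ge c(w/n)^K$. Jensen's inequality and (3.5) give $\mathbb EZ(\theta)^l\le C_ln^{-Kl}$. Therefore
$$\mathbb E\int(Z-a)_+\,d\nu_n\le C_ln^{-K}\int w^{-K(l-1)}\,d\nu_n.$$
On $\partial\Theta$ we have $w\ge cn$. So (3.6) bounds the last integral by a constant once $l$ is large enough. Markov's inequality gives $\langle V\rangle=\mathcal O_p(n^{-K})$, and $w^K\le C(1+n^KV)$ finishes the proof. □

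### 3.4. *Linearization of the Time Average.*

Let $f\in L^2(p_{\theta_\star})$ be a fixed function with $\mathbb Ef=\mathbb E\phi$. It will be either $f_{\theta_\star}$ or the constant $\nabla\Lambda(\theta_\star)$. Define
$$\bar D=\frac1n\sum_{i=1}^n(\phi-f)(X_i),\qquad J^f=\operatorname{Cov}(\phi-f,\phi),$$
$$\omega(\theta)=\|f_\theta-f\|_{L^2(p_{\theta_\star})},\qquad\omega_n^2=\int_{\Theta^\circ}\omega^2\,w^{-d-1}\,d\nu_n.$$

**LEMMA 3.6.** $\displaystyle\limsup_{t\to\infty}\|J^f(\bar\theta_t-\theta_\star)-\bar D\|=\mathcal O_p\big(\omega_n/\sqrt n+1/n\big)$.

PROOF. Put
$$R(\theta)=\eta^{-1}\mathbb E_\theta^{\mathbf x}(\theta^+-\theta)-\bar D-J^f\delta.$$
Then $\sup_\theta\|R\|\le C+\|\bar D\|=\mathcal O_p(1)$. By (3.8) applied to the coordinates of $\theta$, the time average of the first term of $R$ tends to zero. The quantity in the lemma is therefore at most $\langle\|R\|\rangle$.

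Fix a non-random $\theta$. For almost every sample,
$$R(\theta)=\frac1n\sum_{i=1}^n\big[(f-f_\theta)(X_i)-\mathbb E(f-f_\theta)\big]+(J_\theta-J^f)\delta+\big[h(\theta)-J_\theta\delta\big]+\eta^{-1}\mathbb E_\theta^{\mathbf x}(\theta^+-\tilde\theta).$$
The first three terms have $L^2$ norms at most $\omega/\sqrt n$, $C\omega\|\delta\|$ and $C\|\delta\|^2$. For the fourth, let $r_0$ be the distance from $\theta_\star$ to $\partial\Theta$. Then
$$\|\theta^+-\tilde\theta\|\le(\|\tilde\theta-\theta_\star\|-r_0)_+\le\|\tilde\theta-\theta_\star\|^2/r_0\le C(\|\delta\|^2+\|\xi\|^2).$$
By (3.5), the fourth term has $L^2$ norm at most $Cw/n$. Altogether,
$$\mathbb E\|R(\theta)\|^2\le C\big(\omega^2w/n+w^2/n^2\big).$$

Recall that $K=d+2$. Inequalities (3.9) and (3.6), with Fubini's theorem and Markov's inequality, give
$$\big\langle\|R\|^2w^{-K}\mathbb I_{\Theta^\circ}\big\rangle=\mathcal O_p(\omega_n^2/n+1/n^2).$$
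Finally, the Cauchy–Schwarz inequality and $\mathbb I_{\partial\Theta}\le Cw^K/n$ yield
$$\langle\|R\|\rangle\le\langle w^K\rangle^{1/2}\big\langle\|R\|^2w^{-K}\mathbb I_{\Theta^\circ}\big\rangle^{1/2}+\frac Cn\langle w^K\rangle\sup_\theta\|R\|.$$
Lemma 3.5 completes the proof. □

### 3.5. *Proof of the Main Theorem.*

PROOF OF THEOREM 2.1. *(i)* Take $f\equiv\nabla\Lambda(\theta_\star)$, so that $J^f=\nabla^2\Lambda(\theta_\star)$. A Taylor expansion of $(\nabla\Lambda)^{-1}$ gives
$$\hat\theta_n=\theta_\star+(J^f)^{-1}\bar D+\mathcal O_p(1/n).$$
By Lemma 3.6, it suffices to prove $\omega_n^2\le C(\alpha_m^2+1/n)$.

Put $F=f_\theta-\nabla\Lambda(\theta)$. By (B2), $\mathbb E_\theta\|F\|^2\le C\alpha_m^2$. Since $|\log(p_{\theta_\star}/p_\theta)|\le\|\delta\|(\|\phi\|+C)$, Markov's inequality gives $\mathbb P(p_{\theta_\star}(X)>2p_\theta(X))\le C\|\delta\|^4$. Together with Lemma 3.1, this yields
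$$\mathbb E\|F\|^2\le2\,\mathbb E_\theta\|F\|^2+\big(\mathbb E\|F\|^4\big)^{1/2}\,\mathbb P(p_{\theta_\star}>2p_\theta)^{1/2}\le C(\alpha_m^2+\|\delta\|^2).$$
As $\nabla\Lambda$ is Lipschitz on $\Theta$, we get $\omega^2\le C(\alpha_m^2+w/n)$. The required bound follows from (3.6).

*(ii)* Take $f=f_{\theta_\star}$, so that $J^f=J$. At $\theta=\theta_\star$ the variables $X$ and $Y$ have the same law. Hence, by (3.1),
$$v^TJv=\tfrac12\mathbb E\big(v^T(\phi(X)-\phi(Y))\big)^2\ge c\|v\|^2,$$
and $J$ is invertible. By Lemma 3.6, it remains to show that $\omega_n\to0$. The function $\omega$ is bounded, by Lemma 3.1. If $\omega(\theta)\to0$ as $\theta\to\theta_\star$, then (3.6) gives $\omega_n^2\le C\sup_\Theta(\omega^2/w)\to0$.

Now assume (B3a) and no continuity. Fix a reference point $\theta'\in\Theta$, and let $\mathcal B$ be the separable space $L^{2q}(p_{\theta'})$, with $q$ as in (3.2). By Lemma 3.1, the family $\{f_\theta\}$ is bounded in $\mathcal B$. Apply Lebesgue's differentiation theorem to the measurable functions $\theta\mapsto\|f_\theta-g\|_{\mathcal B}$, for $g$ in a countable dense subset of $\mathcal B$. It follows that, for all $\theta_\star\in\Theta^\circ$ outside one null set,
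$$r^{-d}\int_{\|\theta-\theta_\star\|\le r}\|f_\theta-f_{\theta_\star}\|_{\mathcal B}\,d\theta\to0\qquad\text{as }r\downarrow0.$$
By (3.2), $\omega(\theta)\le C\|f_\theta-f_{\theta_\star}\|_{\mathcal B}$. Extend $\omega$ by zero outside $\Theta$. The bounded functions $u\mapsto\omega(\theta_\star+u/\sqrt n)$ then tend to zero in measure on every ball. The density bound in Lemma 3.4 gives
$$\omega_n^2\le C\int_{\mathbb R^d}\frac{\omega(\theta_\star+u/\sqrt n)^2}{(1+\|u\|^2)^{d+1}}\,du\to0.$$

*(iii)* Under (A5), the class $\{f_\theta\}$ is square integrable and Lipschitz in a bounded Euclidean parameter. It is therefore Donsker [15, Example 19.7]. With (A6), this gives $\sup_\theta\mathbb E_\theta^{\mathbf x}\|\xi(\theta)\|^2=\mathcal O_p(1/n)$. For $V=\|\delta\|^2$, inequality (3.3) yields $PV\le\rho V+C\,\mathbb E_\theta^{\mathbf x}\|\xi\|^2$. Then (3.8) gives $\langle V\rangle=\mathcal O_p(1/n)$, and (2.4) follows by convexity. □

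PROOF OF COROLLARY 2.2. Statement (3.8) remains true when $P$ at time $s$ is the operator of the family chosen at that time. The sets $G_n$ are common to all families. So (3.9) holds on the intersection of their events $E_n$, with the sum of their measures $\nu_n$. In Lemma 3.5, use the largest $\rho$ and the sum of the functions $Z$. In Lemma 3.6 with $f\equiv\nabla\Lambda(\theta_\star)$, the quantities $\bar D$ and $J^f$ are common to all families. Bound the chosen $\|R\|$ by the sum over the list, and argue as in part (i). □

## 4. Examples.

### 4.1. *Standard and Tuned Samplers.*

Let $\mathcal X\subset\mathbb R^p$ be open and connected, let $\mu$ have a positive $C^1$ density, let $\phi$ be $C^1$, and let $\Theta$ be a box. Suppose that every point of $\mathcal X$ is the center of a ball $B$ such that, for some $c_B>0$,
$$k_\theta(x,dy)\ge c_B\,dy\qquad\text{for }x,y\in B,\ \theta\in\Theta.\tag{4.1}$$

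Then (B3a) holds for every $m$. To see this, note that the ranges of the derivatives of $\phi$ span $\mathbb R^d$, since otherwise some $v^T\phi$ would be constant. Hence $(y_1,\dots,y_d)\mapsto\sum_i\phi(y_i)$ is a submersion at some point. Let $A$ be the product of the balls around the components of that point. The image of Lebesgue measure on $A$ dominates a multiple of the uniform law on a ball. Since (4.1) passes to $k_\theta^m$ with a smaller constant, (B3a) follows with $j=d$.

Condition (4.1) holds for Gaussian random-walk Metropolis and for the Metropolis-adjusted Langevin algorithm. The step size may be any measurable function of $\theta$ with values in a compact subset of $(0,\infty)$. It also holds for an arbitrary invariant sampler that is replaced by one of these steps with a fixed positive probability.

The three examples of [2] are covered uniformly in $m$. Their Boltzmann machine and random graph model satisfy (B3b). For their bivariate Gaussian model with the random-scan Gibbs sampler, take $j=2$ and $A$ bounded. Given the scan orders, the sum of the two outputs is Gaussian, with mean and covariance bounded uniformly in $m$ and $\theta$. With probability $1/2$ the last steps of the two chains update different coordinates, and the covariance is then also bounded below. This gives (B3a). All three examples satisfy (A3) and (2.2). Thus CD is efficient in each of them when $\eta<1/\sigma^2$ and $m\to\infty$.

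### 4.2. *A Gaussian Model with Spurious Roots.*

Let $p_\theta=\mathcal N(\theta,1)$, $\Theta=[-1,1]$, $\theta_\star=0$ and $m=1$. Put
$$u_\theta(x)=\frac13\Big(2+\sin\frac{x}{\theta-1/4}\Big)\quad(\theta\ne1/4),\qquad u_{1/4}=\frac23.$$
From $x$, propose $y\sim p_\theta$ and accept it with probability $u_\theta(x)u_\theta(y)$. This kernel is reversible and dominates $p_\theta/9$, so (B3a) holds. Also, $f_\theta$ is $L^2$-continuous at $0$. By Theorem 2.1, CD is $\sqrt n$-consistent and asymptotically normal for every $\eta<1$.

Now consider the mean gradient given the data,
$$h_n(\theta)=\frac1n\sum_iu_\theta(X_i)\int(X_i-y)\,u_\theta(y)\,p_\theta(dy).$$
As $\theta\downarrow1/4$ with $n$ fixed, the oscillating part of the integral vanishes, so
$$h_n(\theta)=\frac2{3n}\sum_iu_\theta(X_i)\big(X_i-\tfrac14\big)+o(1).$$
The $X_i$ are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, every vector in $[1/3,1]^n$ is then a limit point of the weights $(u_\theta(X_i))_{i\le n}$.

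For large $n$, equal weights make the sum negative. Weight $1$ on $X_i>1/4$ and weight $1/3$ elsewhere make it positive, because
$$\mathbb E(X-\tfrac14)_+-\tfrac13\,\mathbb E(\tfrac14-X)_+>0.1.$$
Hence, almost surely for all large $n$, the equation $h_n(\theta)=0$ has infinitely many roots in $(1/4,1]$. Moreover, $\sup_\theta|h_n-h|$ does not tend to zero. The noiseless flow $\dot\theta=h_n(\theta)$ started at $1$ stays above $1/4$ forever, whereas CD from the same starting point is consistent.

### 4.3. *Strauss Point Process.*

Let $\mu$ be the law of the unit-rate Poisson process on $[0,1]^2$. Let $\phi$ record the number of points and the number of pairs within a given positive distance. Any box $\Theta\subset\mathbb R\times(-\infty,0)$ with $\theta_\star$ in its interior satisfies (B1) and (B3b), although $\mathcal X$ is uncountable and $\phi$ is unbounded.

Consider the lazy version of the birth–death sampler [16]. From a one-point configuration, $m$ steps lead to each of the values $\phi=(0,0),(1,0),(2,1)$ with probability bounded below on $\Theta$. These values are affinely independent, and the $p_\theta$-probability of a one-point configuration is bounded below. So (2.1) holds. It continues to hold when this sampler is mixed, with a fixed positive weight, with any measurable family of invariant kernels. Theorem 2.1 applies to all such mixtures.

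### 4.4. *A Sampler that Decodes the Data.*

PROOF OF PROPOSITION 2.3(i). There exist Cantor sets in $\mathbb R$ that are linearly independent over $\mathbb Q$ [17]. Let $\mathcal X$ be one of diameter at most $1$, and put $x_0=\min\mathcal X$. Let $\mu$ be a non-atomic probability measure on $\mathcal X$. Take $\phi(x)=x$, $\Theta=[-1,1]$, $\theta_\star=0$ and $\theta_0=1$.

If $\theta-1$ is a finite rational combination of points of $\mathcal X$, the combination is unique, and we let $S(\theta)$ be the set of points with a positive coefficient. Otherwise put $S(\theta)=\emptyset$. The set $\{(\theta,x):x\in S(\theta)\}$ is $\sigma$-compact, hence Borel. Define
$$k_\theta(x,\cdot)=\begin{cases}\text{the point mass at }x_0,&x\in S(\theta)\cup\{x_0\},\\ p_\theta,&\text{otherwise.}\end{cases}$$
The exceptional set of $x$ is finite, so $p_\theta$ is invariant and $\alpha=0$. Assumptions (A2), (A4) and (A6) hold because $\phi$ is bounded.

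Almost surely, no observation equals $x_0$. We claim that every iterate either equals $1$, or is at least $1-\eta$ and has all observations in $S(\theta)$. There are two cases in the induction.

At $\theta=1$, the $X_i^{(m)}$ are draws from $p_1$, and almost surely differ from all observations. So $\tilde\theta\ge1-\eta$, and each $X_i$ has a positive coefficient in $\tilde\theta-1$.

If all observations lie in $S(\theta)$, then $X_i^{(m)}=x_0$ for all $i$. So $\tilde\theta\ge\theta$, and the coefficients of the observations increase.

In both cases $\theta^+=\min(\tilde\theta,1)$, which proves the claim. Hence $\theta_t\ge1/2$ for all $t$. □

### 4.5. *Large Learning Rates.*

PROOF OF PROPOSITION 2.3(ii). Choose $\varrho\in(0,1)$ such that $a=\eta(1+\varrho^m)-1>1$. Let $p_\theta=\mathcal N(\theta,I_2)$, $\theta_\star=0$ and $\Theta=[-1,a]^2$. With $O$ the rotation by $\pi/m$, put
$$k_\theta(x,\cdot)=\mathcal N\big(\theta+\varrho O(x-\theta),\,(1-\varrho^2)I_2\big).$$
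Then $k_\theta^m(x,\cdot)=\mathcal N(\theta-\varrho^m(x-\theta),(1-\varrho^{2m})I_2)$, and the stated assumptions hold with $\alpha=\varrho$.

Fix a data sequence whose sample mean tends to zero. The first coordinate of the iterates follows
$$z^+=\Pi_{[-1,a]}(-az+\zeta),$$
where the $\zeta$ are independent Gaussian variables with mean $o(1)$ and variance $\eta^2(1-\varrho^{2m})/n$. This chain satisfies Doeblin's condition, so its time average converges to the mean of its invariant law $\pi_n$.

Every weak limit of $\pi_n$ is invariant for the continuous map $z\mapsto\Pi_{[-1,a]}(-az)$. Under this map, every nonzero point eventually enters the cycle $\{-1,a\}$. It remains to exclude mass at $0$.

Let $I=(-1/2,1/2)$. A step from outside $I$ into $I$ has probability at most $e^{-cn}$. While the chain stays in $I$, it agrees with the unprojected Gaussian recursion, whose standard deviation exceeds $1$ after some $l=\mathcal O(\log n)$ steps. So the chain stays in $I$ for $l$ steps with probability at most $1/2$. Stationarity gives
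$$\pi_n(I)\le\pi_n(I)/2+le^{-cn},$$
and hence $\pi_n(I)\to0$. Thus $\pi_n$ converges to the uniform law on $\{-1,a\}$, whose mean is $(a-1)/2\ne0$. □

## 5. Discussion.

In [2], the Monte Carlo noise is an error term that keeps the iterates in a random walk near the MLE. In the present analysis it also prevents overfitting. The noise has the same order $n^{-1/2}$ as the statistical error, so it spreads each iterate over a region comparable to the whole range of the random walk. The iterates therefore cannot concentrate on the small set of parameters at which the sampler is atypical for the sample. This is also why no logarithm appears in the rate. Section 4.4 shows how the mechanism can fail: a singular noise lets one iterate carry the entire sample.

For practice, Theorem 2.1 and Corollary 2.2 allow considerable freedom in designing the sampler. Subject to (B2), (B3) and the bound on the learning rate, it may depend on the current parameter in any measurable way, and it may be chosen from a finite list using the data. Neither freedom costs anything in the rate.

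The results have limits. The dimension is fixed, and we have not tracked how the constants depend on it. The lattice case uses a box, because projection onto a curved boundary destroys the grid $G_n$. Statistics with both lattice and continuous coordinates are not covered by (B3). Unrestricted dependence of the sampler on the whole past trajectory is also outside the theorem.
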